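\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,total={155mm,240mm},centering]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tT}{\widetilde T}
\newcommand{\smin}{\underline{s}}
\newcommand{\smax}{\overline{s}}
\DeclareMathOperator{\tr}{tr}

\title{Two-sided cross-validation for ill-posed integral equations with general bounded kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study integral equations of the first kind with a bounded measurable kernel. The data are $m$ point evaluations with independent errors of unknown size, and the design matrix is assembled by quadrature. We show that no method with deterministic nodes converges to the minimum-norm solution for all continuous kernels. With $n$ random nodes and small noise, generalized cross-validation can still have a squared error of order $1/\log n$. We then add a second cross-validation, which runs over the nodes. For random collocation points and errors with a finite fourth moment, the resulting estimator converges in probability for every bounded kernel. It uses a bound for the kernel, but no information on the noise level, the quadrature error, the singular values or the solution. We derive its rate under polynomial bounds for the singular values and H\"older source conditions. For Gaussian errors and $n\le m$, this rate is minimax optimal among all methods with the same number of nodes.
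\end{abstract}

\noindent{\it Keywords\/}: statistical inverse problems, generalized cross-validation, randomized quadrature, inexact operator, minimax rates

\section{Introduction}

Generalized cross-validation (GCV) selects a regularization parameter without knowledge of the noise level. It is due to Wahba \cite{wahba} and Craven and Wahba \cite{craven}, and Vogel \cite{vogel} adapted it to spectral cut-off. Li \cite{li} proved its optimality for the prediction error. Results on the reconstruction error are more recent, see Li and Werner \cite{liwerner} and Jahn \cite{jahn} for related rules. Jahn and Kirilin \cite{jk} obtained an order-optimal bound for GCV itself when the singular values decay polynomially. They applied it to an integral equation whose semi-discrete singular value decomposition is explicit.

For a general kernel the entries of the design matrix are integrals, which must be computed by quadrature. The extension to this case is the first open problem in \cite{jk}. Its difficulty is that the quadrature error cannot be kept below a noise level that is not known. When the quadrature error dominates, GCV takes it for signal and fits it.

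The classical theory of inexact operators requires a bound $h$ for the operator error. Under a source condition of order $s$ it gives the rate $h^{s/(s+1)}$, see Vainikko \cite{vainikko}. Quadrature methods were analyzed by Groetsch \cite{groetsch}, among others. H\"amarik, Kangro, Kindermann and Raik \cite{hkkr} dispense with the noise level but still use $h$, and Hoffmann and Rei\ss{} \cite{hr} treat Gaussian operator noise of known size. For equations of the second kind, the optimal accuracy of randomized methods was determined by Heinrich and Math\'e \cite{hm}.

The closest estimates come from learning theory. A design matrix assembled from random nodes is a random feature approximation. Bach \cite{bach} and Rudi and Rosasco \cite{rr} bound the number of features that suffices for approximation and prediction, and data-driven rules for random feature regression appear in \cite{nm,wcw}. First-kind equations with a sampled integration measure also arise in density ratio estimation, where capacity-dependent rates are known for ratios in a reproducing kernel Hilbert space \cite{nzp}. To our knowledge, this literature contains neither the optimal reconstruction error for a given number of nodes nor a rule that attains it when the noise level is unknown.

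This article provides both. Suppose that the kernel is bounded, the singular values are at most $j^{-q}$, and the solution satisfies a source condition of order $s$ with radius one. With $m$ random collocation points, Gaussian noise of level $\delta\le\sqrt m$ and $n\le m$ nodes, the optimal squared error is of the order
\begin{equation}\label{eq:intro}
 \Big(\frac{\delta^2}{m}\Big)^{\frac{2qs}{2qs+2q+1}}+
 \begin{cases} n^{-\frac{2qs}{2q+s}}, & s\le1,\\ n^{-\frac{2qs}{2qs+1}}, & s\ge 1.\end{cases}
\end{equation}
The first term is the known rate for an exact design matrix \cite{bm,jk}. For $s\ge1$ the second term is the rate of a direct regression problem, so ill-posedness does not amplify the quadrature error. A single rule attains \eqref{eq:intro} without knowing $\delta$, $q$ or $s$. It draws the nodes at random and validates each candidate on a second set of nodes. We also show why these two changes are made. No method with deterministic nodes converges for all continuous kernels, and GCV alone is far from optimal with random nodes.

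The ingredients of the rule have precedents. The validation criterion is a form of least-squares cross-validation \cite{rudemo,khs}, and the penalty for the noise follows \cite{cgpt,bgh}. Our treatment of the sampled matrix uses ideas from \cite{bach,rr}. The lower bound combines Assouad's method \cite{tsybakov} with Bakhvalov's averaging argument \cite{bakhvalov}.

\section{Setting and main result}

Let $(D,\mu)$ be a probability space with separable $L^2(\mu)$. We consider the equation
\begin{equation}\label{eq:int}
 (Kf)(x)=\int_D\kappa(x,y)f(y)\,\mathrm d\mu(y)=g^\dagger(x),
\end{equation}
where $\kappa$ is measurable and scaled so that $|\kappa|\le1$. The operator need not be injective. At collocation points $\xi_1,\dots,\xi_m$ we observe
\[
 g_i^\delta=(Kf^\dagger)(\xi_i)+\delta\varepsilon_i,\qquad i=1,\dots,m.
\]
The noise level $\delta\ge0$ is unknown. The $\varepsilon_i$ are independent and centred, with unit variance and $\E\varepsilon_i^4\le\Gamma$. We normalize by setting
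\[
 a(y):=m^{-1/2}\big(\kappa(\xi_i,y)\big)_{i=1}^m,\qquad z:=m^{-1/2}(g_i^\delta)_{i=1}^m,\qquad \eta:=\delta/\sqrt m .
\]
Then $\|a(y)\|\le1$ and $z=Af^\dagger+\eta\varepsilon$, where $Af:=\int af\,\mathrm d\mu$. The adjoint $(A^*c)(y)=(c,a(y))$ is evaluated without integration. The design matrix is $T:=AA^*=\int aa^\top\mathrm d\mu$. For a positive semidefinite matrix $B$ we write $\|c\|_B^2:=(c,Bc)$, so that $\|A^*c\|=\|c\|_T$.

Let $Y_1,Y_1',\dots,Y_n,Y_n'$ be independent nodes, independent of the data. We assume that $Y_l$ and $Y_l'$ have the same law, and that the average of these $n$ laws is $\mu$. This covers plain Monte Carlo sampling. It also covers stratified sampling, where $D$ is split into $n$ cells of equal measure and $Y_l,Y_l'$ are drawn from the $l$-th cell. Put
\[
 \tT:=\frac1n\sum_{l=1}^na(Y_l)a(Y_l)^\top,\qquad T':=\frac1n\sum_{l=1}^na(Y_l')a(Y_l')^\top,\qquad \ell_n:=\frac{20\log n}{n}.
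\]
We assume that $n\ge3$ and $16\ell_n\le1$. Let $(\tilde\lambda_i,\tilde u_i)$ be the eigenpairs of $\tT$ in decreasing order, and let $P_k$ be the orthogonal projection onto the span of $\tilde u_1,\dots,\tilde u_k$. For $j\in J:=\{j\in\mathbb N_0:2^{-j}\ge4\ell_n\}$ the spectral cut-off approximation is $A^*c_j$, where
\begin{equation}\label{eq:cut}
 c_j:=\sum_{i=1}^{k_j}\frac{(z,\tilde u_i)}{\tilde\lambda_i}\,\tilde u_i,\qquad k_j:=\#\{i:\tilde\lambda_i\ge2^{-j}\}.
\end{equation}
For $\tT=T$ this is the estimator of \cite{jk}.

The rule uses both sides of the matrix $(\kappa(\xi_i,Y_l))_{i,l}$. Cross-validation over its rows gives the GCV functional, whose minimal value estimates the noise level:
\[
 \Psi(k):=\frac{\|z-P_kz\|^2}{(1-k/m)^2},\qquad \hat\eta^2:=\frac1m\min_{0\le k\le m/2}\Psi(k).
\]
Cross-validation over its columns rests on the identity
\[
 \|A^*c-f^\dagger\|^2=\|c\|_T^2-2(c,Af^\dagger)+\|f^\dagger\|^2 ,
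\]
in which we replace $T$ by $T'$ and $Af^\dagger$ by $z$. The oscillation of the kernel is measured by
\[
 \hat\omega^2:=\ell_n+\frac1n\sum_{l=1}^n\|a(Y_l)-a(Y_l')\|^2,\qquad \omega^2:=\E\hat\omega^2 .
\]
With the penalty $\pi:=\pi_1+\pi_2$, where
\[
 \pi_1(j):=2^j\hat\eta^2(k_j+j),\qquad \pi_2(j):=\frac{\log n}{n}\min\{1,2^j\hat\omega^2\}\|c_j\|^2,
\]
we define
\begin{equation}\label{eq:rule}
 \hat\jmath\in\arg\min_{j\in J}\Big\{\|c_j\|_{T'}^2-2(c_j,z)+720\,\pi(j)\Big\},\qquad \hat f:=A^*c_{\hat\jmath}.
\end{equation}
The numerical constants come from the proof and have not been optimized.

The error bound is expressed through the exact operator $A$. For $0<\alpha\le1$ let $b(\alpha)$ be the norm of the component of $f^\dagger$ in the spectral subspace of $A^*A$ for $[0,\alpha)$. Set
\begin{gather*}
 M(\alpha):=\tr\big(T(T+\alpha)^{-1}\big)+\log(\mathrm e/\alpha),\qquad G(\beta):=\big(f^\dagger,(A^*A+\beta)^{-1}f^\dagger\big),\\
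 V(\alpha):=\min\Big\{M(\alpha)\,G\big(\alpha M(\alpha)\big)+G(\alpha)\log n,\ \ \frac{\omega^2}{\alpha}\,G(\alpha)\log n\Big\},
\end{gather*}
and
\begin{equation}\label{eq:R}
 R(\alpha):=b(\alpha)^2+\frac{\delta^2}{m}\,\frac{M(\alpha)}{\alpha}+\frac{V(\alpha)}{n}.
\end{equation}

\begin{theorem}\label{t:main}
For $t\in(0,1)$ there is a constant $C$, depending only on $t$ and $\Gamma$, with the following property. For every kernel with $|\kappa|\le1$, all collocation points, all $f^\dagger\in L^2(\mu)$, all $\delta\ge0$, and every $\alpha\in[16\ell_n,1]$ with $M(\alpha)\le m/18$,
\[
 \PP\Big(\|\hat f-f^\dagger\|^2\le C\,R(\alpha)\Big)\ge1-t-\frac5n-\frac{72\Gamma}{m}.
\]
\end{theorem}

Since $\hat f$ does not depend on $\alpha$, the best admissible value may be inserted. The first two terms in \eqref{eq:R} are the squared bias and the usual variance bound of spectral cut-off with the exact design matrix, apart from the logarithm in $M$. The third term is the cost of the quadrature. The theorem imposes no condition on the singular values, and no smoothness or self-similarity on the solution or the kernel. The fourth moment, which is not assumed in \cite{jk}, serves to control the coefficients $(\varepsilon,\tilde u_i)$. These are uncorrelated but in general dependent.

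\section{Application to integral equations with general kernels}

We now regard $K$ as an operator from $L^2(\mu)$ to $L^2(\nu)$, where $\nu$ is a probability measure, and denote its singular values by $\sigma_j$. The collocation points are drawn independently from $\nu$, and independently of the errors and the nodes. Convergence then requires no relation between the quadrature and the noise level.

\begin{corollary}\label{c:conv}
Let $|\kappa|\le1$ and $f^\dagger\in\mathcal N(K)^\perp$. If $m\to\infty$, $n\to\infty$ and $\delta^2/m\to0$, then $\|\hat f-f^\dagger\|\to0$ in probability.
\end{corollary}

For $q\ge\frac12$ and $s,\rho>0$, let $\mathcal P_{q,s,\rho}$ be the set of pairs $(\kappa,f^\dagger)$ with
\[
 |\kappa|\le1,\qquad\sigma_j\le j^{-q}\ \text{ for all } j,\qquad f^\dagger=(K^*K)^{s/2}v\ \text{ for some } \|v\|\le\rho .
\]
For $q=\frac12$ the second condition follows from the first. Write $\smin:=\min\{s,1\}$ and $\smax:=\max\{s,1\}$, and put
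\[
 r_\delta:=\Big(\frac{\delta^2}{m\rho^2}\Big)^{\frac{2qs}{2qs+2q+1}},\qquad r_n:=n^{-\frac{2qs}{2q\smax+\smin}} .
\]
Let $h\le2$ be any number such that, almost surely, $|\kappa(x,Y_l)-\kappa(x,Y_l')|\le h$ for all $x$ and $l$. Set $\chi_n:=(h^2+\ell_n)\ell_n$.

\begin{theorem}\label{t:upper}
For $t\in(0,1)$ there are constants $C=C(t,\Gamma,q,s)$ and $n_0=n_0(q,s)$ such that the following holds for $m,n\ge n_0$, $0\le\delta\le\rho\sqrt m$ and $(\kappa,f^\dagger)\in\mathcal P_{q,s,\rho}$. With probability at least $1-t-5/n-73\Gamma/m$,
\[
 \|\hat f-f^\dagger\|^2\le C\rho^2\Big(r_\delta+\min\big\{r_n,\ \chi_n^{s/(1+\smax)}\big\}+\ell_m^{\,\smin}\Big).
\]
In particular, the bound is at most a constant multiple of $\rho^2(r_\delta+r_n)$ if $n\le m$ or $\delta\ge\rho$.
\end{theorem}

The three terms are caused by the noise, the quadrature and the collocation. For $q=2$ the first is the squared noise term in \cite[Theorem 3.2]{jk}. For fixed $\delta>0$ this rate is retained with $n=m^{(2q\smax+\smin)/(2qs+2q+1)}$ nodes, which is $m^{5/9}$ for $q=2$ and $s=1$.

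With stratified nodes the rule also profits from continuity of the kernel. Suppose that $\kappa$ varies by at most $h\ge\ell_n$ on each cell and that $s\ge1$. Then the second term is $O(h^{2s/(s+1)})$, the classical bound for an operator error $h$, although $h$ is not known. If $h^2\ge\ell_n$, the quantity $h^2$ in that bound is even replaced by $h^2\log n/n$.

For the remaining results, $\mu$ and $\nu$ are the Lebesgue measure on $[0,1]$. A \emph{method with $n$ nodes} receives the collocation points and the data, and it may know $q,s,\rho$ and $\delta$. It selects at most $n$ nodes $y$, possibly adaptively and at random, and learns the whole column $\kappa(\cdot,y)$ at each of them. It then chooses a map $F$ and returns the function $\check f(y)=F(y,\kappa(\cdot,y))$. All these operations are assumed measurable. The output may thus be an explicit function or, as in \eqref{eq:cut}, a combination of the functions $\kappa(\xi_i,\cdot)$. The rule \eqref{eq:rule} is a method with $2n$ nodes.

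\begin{theorem}\label{t:lower}
Let the errors be standard Gaussian, $n\ge2$ and $0\le\delta\le\rho\sqrt m$. There is $c=c(q,s)>0$ such that every method with $n$ nodes satisfies
\[
 \sup_{(\kappa,f^\dagger)\in\mathcal P_{q,s,\rho}}\PP\Big(\|\check f-f^\dagger\|^2\ge c\rho^2(r_\delta+r_n)\Big)\ge\frac1{12}.
\]
\end{theorem}

Theorems \ref{t:upper} and \ref{t:lower} establish \eqref{eq:intro}. Next we show that the nodes have to be random. We say that a sequence of methods $(\check f_m)_{m\in\mathbb N}$ has \emph{deterministic nodes} if each of them inspects finitely many columns, and if every node and the decision to stop are determined by $g^\dagger$ and the columns already seen. The map $F$ may depend on these and on further randomness, such as collocation points and noise. This includes every classical quadrature rule, with any number of nodes, combined with any parameter choice based on the data and the resulting matrix.

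\begin{theorem}\label{t:det}
For every sequence of methods with deterministic nodes there are a continuous kernel with $|\kappa|\le1$ and $\sigma_j\asymp j^{-2}$, and a solution $f^\dagger\in\bigcap_{s>0}\mathcal R((K^*K)^{s/2})$, such that $\check f_m$ does not converge to $f^\dagger$ in probability.
\end{theorem}

This is an analogue of Bakushinskii's veto \cite{bak} for the quadrature error, and it applies even when $g^\dagger$ is known exactly. Finally, random nodes alone do not repair GCV. Let $f_{\rm gcv}$ be the estimator from \eqref{eq:cut} with $k_j$ replaced by a minimizer of $\Psi$ over $k\le\min\{m/2,\operatorname{rank}\tT\}$.

\begin{proposition}\label{p:gcv}
Let the nodes be i.i.d.\ uniform, $n$ sufficiently large and $m\ge n$. There is $(\kappa,f^\dagger)\in\mathcal P_{q,s,\rho}$ such that, for all sufficiently small $\delta\ge0$,
\[
 \PP\big(\|f_{\rm gcv}-f^\dagger\|^2\ge c\rho^2/\log n\big)\ge\tfrac15,
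\]
where $c>0$ depends only on $s$.
\end{proposition}

The operators constructed for the last three results are not injective, and $f^\dagger$ is the minimum-norm solution.

\section{Proofs}

\subsection{Proof of Theorem \ref{t:main}}

We need two auxiliary statements. The first is a standard consequence of matrix concentration, cf.\ \cite{bach,rr}. We derive its constants in Appendix \ref{a:conc}.

\begin{proposition}\label{p:conc}
Let $x_1,\dots,x_n$ be independent random vectors of norm at most one in a separable Hilbert space. Put $B_n:=\frac1n\sum_lx_l\otimes x_l$ and $B:=\E B_n$. If $n\ge3$ and $\ell_n\le1$, then with probability at least $1-1/n$,
\begin{equation}\label{eq:rel}
 \tfrac12(B+\beta)\le B_n+\beta\le\tfrac32(B+\beta)\qquad\text{for all }\beta\ge\ell_n .
\end{equation}
\end{proposition}

The second is a single-vector version of the Davis--Kahan estimate \cite{dk}.

\begin{proposition}\label{p:series}
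Let $B,B'$ be bounded positive semidefinite operators and $\beta>0$. Let $Q$ be the spectral projection of $B'$ for $[0,\beta)$, and let $w$ lie in the spectral subspace of $B$ for $[2\beta,\infty)$. With $w_i:=(\beta B^{-1})^iw$,
\[
 \|Qw\|\le\beta^{-1}\sum_{i\ge1}\|Q(B-B')w_i\|.
\]
\end{proposition}

\begin{proof}
From $\beta w_{i-1}=Bw_i$ we get $\beta Qw_{i-1}=Q(B-B')w_i+B'Qw_i$. Therefore $\|Qw_{i-1}\|\le\beta^{-1}\|Q(B-B')w_i\|+\|Qw_i\|$. Iterate and use $\|w_i\|\le2^{-i}\|w\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
We drop the argument $\alpha$ from $b,M,V,R$. The letter $C$ denotes constants that depend only on $t$ and $\Gamma$. Note that $M\ge1$, $m\ge18$ and $\eta^2\le R$.

Let $(\sqrt{\lambda_i},v_i,u_i)$ be the singular system of $A$, and let $f_i:=(f^\dagger,v_i)$. Put
\[
 w:=\sum_{\lambda_i\ge\alpha}\lambda_i^{-1/2}f_iu_i,\qquad r:=f^\dagger-A^*w,\qquad g:=Af^\dagger=Tw+Ar .
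\]
Then $\|r\|=b$ and $\|w\|^2\le2G(\alpha)$. Choose $j_*$ such that $\beta:=2^{-j_*}\in(\alpha/4,\alpha/2]$. Then $j_*\in J$. We write $c_*$ and $k_*$ for $c_{j_*}$ and $k_{j_*}$, and set
\[
 w_i:=(\beta T^{-1})^iw,\qquad e_i:=\|(T+\alpha)^{-1/2}(T-\tT)w_i\|,\qquad i\ge0 .
\]

\medskip\noindent\emph{Step 1: a good event.} We claim that the following statements hold simultaneously with the probability given in the theorem.
\begin{enumerate}[label=(\roman*)]
\item The bound \eqref{eq:rel} holds with $B=T$, both for $B_n=\tT$ and for $B_n=T'$.
\item $\omega^2\le3\hat\omega^2$ and $\hat\omega^2\le C\omega^2$.
\item $\eta^2\le4\hat\eta^2$, and $\|P_k\varepsilon\|^2\le3k+x$ for all $k\le m$, with a constant $x=x(t,\Gamma)$.
\item $\sum_{i\ge0}e_i\le C\sqrt{V/n}$.
\item For all $j\in J$, the vector $d=c_j-c_*$ satisfies
\[
 |(d,(T'-T)w)|\le2\|w\|\Big(\frac{\log n}{n}\min\{\|d\|_T^2,2\omega^2\|d\|^2\}\Big)^{1/2}+\frac{4\log n}{3n}\|d\|\|w\| .
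\]
\end{enumerate}

By Proposition \ref{p:conc}, (i) fails with probability at most $2/n$.

For (ii), let $Z:=\frac14\sum_l\|a(Y_l)-a(Y_l')\|^2$, a sum of independent variables in $[0,1]$. If $\E Z\le8\log n$, then $\omega^2\le3\ell_n\le3\hat\omega^2$. Otherwise Chernoff's bound gives $\PP(Z\le\E Z/2)\le\exp(-\E Z/8)\le1/n$. By Markov's inequality, the second part of (ii) fails with probability at most $t/3$.

For (iii) we condition on the nodes. If $P$ is an orthogonal projection of rank $k$, then $\|P\varepsilon\|^2$ has mean $k$ and variance at most $2\Gamma k$. Let $P$ project onto the orthogonal complement of $g,\tilde u_1,\dots,\tilde u_{\lfloor m/2\rfloor}$. Its rank is at least $m/2-1$, and $\Psi(k)\ge\|Pz\|^2=\eta^2\|P\varepsilon\|^2$ for $k\le m/2$. Since $m/4-1\ge m/6$, Chebyshev's inequality gives $\PP(\|P\varepsilon\|^2<m/4)\le72\Gamma/m$. It also gives
\[
 \PP\big(\|P_{k}\varepsilon\|^2>\tfrac32k+x\big)\le\frac{2\Gamma k}{(k/2+x)^2}.
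\]
Sum this over $k=m$ and the powers of two below $m$. The sum is at most $t/3$ for a suitable $x=x(t,\Gamma)$. Each interval $[k,2k]$ with $1\le k\le m$ contains one of these values, so the rest of (iii) follows by monotonicity in $k$.

For (iv), put $L(y):=\|(T+\alpha)^{-1/2}a(y)\|^2$. Then $L\le1/\alpha$ and $\int L\,\mathrm d\mu\le M$. Split $w_i=w_i'+w_i''$ into the parts that belong to eigenvalues of $T$ at least $\alpha M$ and below $\alpha M$. Using the independence of the nodes and $|A^*w_i'|\le\|w_i'\|$, we obtain
\begin{align*}
 n\,\E e_i^2&\le\int L\,(A^*w_i)^2\,\mathrm d\mu\le2M\|w_i'\|^2+\frac2\alpha\|w_i''\|_T^2\\
 &\le2\cdot4^{-i}\sum_{\lambda_k\ge\alpha}f_k^2\min\Big\{\frac M{\lambda_k},\frac1\alpha\Big\}\le4^{1-i}M\,G(\alpha M).
\end{align*}
Moreover, a variance is half the mean squared distance of two independent copies, and
\begin{equation}\label{eq:osc}
 \|a(y)a(y)^\top-a(y')a(y')^\top\|\le2\|a(y)-a(y')\| .
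\end{equation}
Hence also $n\,\E e_i^2\le2\omega^2\|w_i\|^2/\alpha\le4^{1-i}\omega^2G(\alpha)/\alpha$. Together these bounds give $\E\sum_ie_i\le4\sqrt{V/n}$, so (iv) fails with probability at most $t/3$.

For (v) we condition on the data and on $Y_1,\dots,Y_n$. Then $(d,(T'-T)w)$ is a sum of independent centred variables bounded by $H:=2\|d\|\|w\|/n$. By $|A^*w|\le\|w\|$ and \eqref{eq:osc}, its variance is at most $v:=n^{-1}\|w\|^2\min\{\|d\|_T^2,2\omega^2\|d\|^2\}$. By Bernstein's inequality \cite[Theorem 2.10]{blm}, its modulus exceeds $\sqrt{2vu}+Hu/3$ with probability at most $2\mathrm e^{-u}$. We take $u=2\log n$. Since $|J|\le n$, statement (v) fails with probability at most $2/n$.

This proves the claim. From now on we assume (i)--(v).

\medskip\noindent\emph{Step 2: the reference level.} If $\tilde\lambda_i\ge\beta$, then (i) and the min-max principle give $\lambda_i\ge\frac23\beta-\frac13\ell_n\ge\alpha/8$. Thus $k_*\le9\tr(T(T+\alpha)^{-1})$. As $j_*\le2\log(\mathrm e/\alpha)$, we obtain
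\begin{equation}\label{eq:k}
 k_*+j_*\le9M\le m/2 .
\end{equation}
Put $P:=P_{k_*}$, $Q:=I-P$ and $W:=\tT+\beta$. By (i), $W\ge\frac18(T+\alpha)$. Inverting $\tT$ on the range of $P$, we have
\[
 c_*-w=\tT^{-1}P\big(\eta\varepsilon+Ar+(T-\tT)w\big)-Qw .
\]
On the range of $P$ we have $W\le2\tT$. Since $\|(T+\alpha)^{-1/2}A\|\le1$, the $W$-norm of the first term is at most
\[
 2\big\|P\big(\eta\varepsilon+Ar+(T-\tT)w\big)\big\|_{W^{-1}}\le2\eta\beta^{-1/2}\|P\varepsilon\|+C(b+e_0)\le C\sqrt R,
\]
where we used (iii), (iv) and \eqref{eq:k}. On the range of $Q$ we have $W\le2\beta$, so $\|Qv\|\le\sqrt{2\beta}\,\|v\|_{W^{-1}}$ for all $v\in\R^m$. Proposition \ref{p:series} now gives
\[
 \|Qw\|_W\le\sqrt{2\beta}\,\|Qw\|\le2\sum_{i\ge1}\|(T-\tT)w_i\|_{W^{-1}}\le C\sqrt R .
\]
The same estimates apply to $Qg=QAr+Q(T-\tT)w+\tT Qw$. We conclude that
\begin{equation}\label{eq:ref}
 \|c_*-w\|_T^2+\alpha\|c_*-w\|^2\le CR,\qquad \|Qg\|^2\le C\alpha R .
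\end{equation}
By \eqref{eq:k}, (iii) and \eqref{eq:ref},
\[
 \hat\eta^2\le\frac4m\|Qz\|^2\le C\Big(\eta^2+\frac{\alpha R}m\Big),
\]
and hence $\pi_1(j_*)\le CR$. Also $\|c_*\|^2\le4G(\alpha)+CR/\alpha$ and $\log n\le n\alpha$. With (ii) and the definition of $V$ this gives $\pi_2(j_*)\le CR$. Therefore
\begin{equation}\label{eq:pen}
 \pi(j_*)\le CR .
\end{equation}

\medskip\noindent\emph{Step 3: the selected level.} Let $j:=\max\{\hat\jmath,j_*\}$, $d:=c_{\hat\jmath}-c_*$ and $\Delta:=\|d\|_{\tT}$. The vector $d$ lies in the range of $P_{k_j}$, so $\|d\|^2\le2^j\Delta^2\le\Delta^2/(4\ell_n)$. By (i) we have $T\le2\tT+\ell_n$ and $\frac13\tT-\frac23\ell_n\le T'\le3\tT+2\ell_n$. Consequently,
\begin{equation}\label{eq:equiv}
 \|d\|_T^2\le\tfrac94\Delta^2,\qquad\tfrac16\Delta^2\le\|d\|_{T'}^2\le4\Delta^2 .
\end{equation}
Comparing the criterion \eqref{eq:rule} at $\hat\jmath$ and at $j_*$ gives
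\begin{equation}\label{eq:basic}
 \tfrac16\Delta^2\le2|(d,T'c_*-z)|+720\big(\pi(j_*)-\pi(\hat\jmath)\big).
\end{equation}
We insert the decomposition
\[
 T'c_*-z=T'(c_*-w)-Ar+(T'-T)w-\eta\varepsilon .
\]
By (i), \eqref{eq:ref} and \eqref{eq:equiv}, the first two terms contribute at most $C\Delta\sqrt R$.

For the third term put $\vartheta:=\min\{1,2^j\omega^2\}$, and note that $2^j\log n/n\le\vartheta/20$. Then (v) and \eqref{eq:equiv} give
\[
 |(d,(T'-T)w)|\le4\Delta\|w\|\sqrt{\vartheta\log n/n}\le\Delta\sqrt{48\,\pi_2(j)}+C\Delta\sqrt R .
\]
The last step uses (ii), \eqref{eq:ref}, $\log n\le n\alpha$ and $\|w\|\le\|c_j\|+\|c_*-w\|$, which holds because $\|c_*\|\le\|c_j\|$.

For the fourth term we use (iii) and the inequality $2^j(3k_j+x)\le3\cdot2^j(k_j+j)+x2^x$. They give
\[
 \eta|(d,\varepsilon)|\le\eta\,2^{j/2}\Delta\|P_{k_j}\varepsilon\|\le\Delta\sqrt{12\,\pi_1(j)}+C\Delta\eta .
\]
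Adding the four terms, we arrive at
\[
 2|(d,T'c_*-z)|\le2\Delta\sqrt{60\,\pi(j)}+C\Delta\sqrt R\le\tfrac1{12}\Delta^2+720\,\pi(j)+C\Delta\sqrt R .
\]
Since $\pi(j)\le\pi(\hat\jmath)+\pi(j_*)$, it follows from \eqref{eq:basic} and \eqref{eq:pen} that $\Delta^2\le C\Delta\sqrt R+CR$. Thus $\Delta^2\le CR$, and
\[
 \|\hat f-f^\dagger\|\le\|d\|_T+\|c_*-w\|_T+b\le C\sqrt R .\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{c:conv}}

Let $S:=K^*K$ and $S_m:=A^*A=\frac1m\sum_i\kappa(\xi_i,\cdot)\otimes\kappa(\xi_i,\cdot)$, so that $\E S_m=S$. By Proposition \ref{p:conc}, with probability at least $1-1/m$,
\begin{equation}\label{eq:res}
 (S_m+\beta)^{-1}\le2(S+\beta)^{-1}\qquad\text{for all }\beta\ge\ell_m .
\end{equation}
Since $\tr T\le1$, we have $M(\alpha)\le2/\alpha$. Hence, for large $m$, every $\alpha\in[\max\{16\ell_n,\ell_m\},1]$ is admissible in Theorem \ref{t:main}, which we apply conditionally on the collocation points. From $b(\alpha)^2\le2\alpha G(\alpha)$, $G(\beta)\le\|f^\dagger\|^2/\beta$ and \eqref{eq:res} we get
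\[
 R(\alpha)\le4\alpha\big(f^\dagger,(S+\alpha)^{-1}f^\dagger\big)+\frac{2\delta^2}{m\alpha^2}+\frac{1+\log n}{n\alpha}\|f^\dagger\|^2 .
\]
For fixed $\alpha$ the last two terms tend to zero. The first tends to zero as $\alpha\to0$, because $f^\dagger\in\mathcal N(K)^\perp$. As $t$ is arbitrary, the assertion follows.\qed

\subsection{Proof of Theorem \ref{t:upper}}

Fix a deterministic $\alpha\in[\max\{16\ell_n,\ell_m\},1]$. Constants may now also depend on $q$ and $s$. On the event \eqref{eq:res}, the source condition gives
\[
 G(\beta)\le2\rho^2\beta^{\smin-1}\qquad\text{for }\beta\ge\ell_m .
\]
On the same event $\tr(T(T+\alpha)^{-1})\le2\tr(S_m(S+\alpha)^{-1})$. The right-hand side has mean $2\sum_j\sigma_j^2/(\sigma_j^2+\alpha)\le C\alpha^{-1/(2q)}$. For $q=\frac12$ this last bound follows from $\sum_j\sigma_j^2\le1$.

To bound $b(\alpha)$, let $w$ be the component of $f^\dagger$ in the spectral subspace of $S$ for $[2\alpha,\infty)$, and let $w_i:=(\alpha S^{-1})^iw$. Then $\|f^\dagger-w\|\le(2\alpha)^{s/2}\rho$. For $i\ge1$,
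\[
 \alpha^{-2}\,\E\|(S-S_m)w_i\|^2\le\frac{(w_i,Sw_i)}{m\alpha^2}\le4^{1-i}\,\frac{\rho^2\alpha^{\smin-1}}m\le4^{1-i}\rho^2\ell_m^{\,\smin}.
\]
Proposition \ref{p:series} therefore yields $\E b(\alpha)\le(2\alpha)^{s/2}\rho+2\rho\,\ell_m^{\,\smin/2}$.

We apply Markov's inequality to these two expectations and use $\omega^2\le h^2+\ell_n$ and $\smin-1=s-\smax$. With probability at least $1-t/2-1/m$ this gives
\[
 \frac{R(\alpha)}{C\rho^2}\le\ell_m^{\,\smin}+\alpha^s\Big(1+\frac{\delta^2}{m\rho^2}\,\alpha^{-s-1-\frac1{2q}}
 +\min\Big\{\frac{\alpha^{-\smax}}n\big(\alpha^{-\frac{\smin}{2q}}+\log n\big),\ \chi_n\alpha^{-1-\smax}\Big\}\Big).
\]
Now choose
\[
 \alpha:=\max\Big\{r_\delta^{1/s},\ 16\min\big\{r_n^{1/s},\chi_n^{1/(1+\smax)}\big\},\ \ell_m\Big\}.
\]
This value lies in the required interval for $m,n\ge n_0$, because $2q<2q\smax+\smin$ and $\chi_n\ge\ell_n^2$. With this choice the factor of $\alpha^s$ is bounded by a constant. Theorem \ref{t:main}, with $t/2$ in place of $t$, gives the asserted bound. The last statement holds because both $2qs/(2q\smax+\smin)$ and $2qs/(2qs+2q+1)$ are strictly smaller than $\smin$.\qed

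\subsection{Proof of Theorem \ref{t:lower}}

From here on we use the orthonormal functions $\varphi_0:=1$ and $\varphi_j(x):=\sqrt2\cos(j\pi x)$. It suffices to prove the bound separately for $r_n$ and for $r_\delta$. We use the following consequence of Pinsker's inequality. If two laws have Kullback--Leibler divergence at most $\frac12$, then every test between them has average error probability at least $\frac14$.

\medskip\noindent\emph{The term $r_n$.} Let $N:=\lceil n^{1/(2q\smax+\smin)}\rceil\ge2$. We distinguish two cases.
\begin{enumerate}[label=(\roman*)]
\item If $s\ge1$, put $p:=\frac12$ and $\beta^2:=N^{1-2q}$.
\item If $s<1$, put $\beta:=1$ and choose a rational $p\in[\frac14N^{1-2q},\frac12N^{1-2q}]$.
\end{enumerate}
In both cases $\alpha:=\beta^2p/N$ lies in $[\frac14N^{-2q},\frac12N^{-2q}]$, and $\alpha\le p/2$. Choose a rational $\vartheta>0$ with $\frac1{32}(\alpha/p)^s\le\vartheta^2\le\frac1{16}(\alpha/p)^s$. Then
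\begin{equation}\label{eq:info}
 \vartheta\le\tfrac14,\qquad np\vartheta^2/N\le\tfrac1{32}.
\end{equation}

For $\theta\in\{\pm1\}^N$, let $D_1,\dots,D_N$ be disjoint sets of measures $\mu_j:=p(1+\vartheta\theta_j)/N$, and let $D_0$ be the rest of $[0,1]$. With $\gamma^2:=12^{-s}\rho^2p^{s-1}/5$, define
\begin{equation}\label{eq:ex}
 \kappa(x,y):=\tfrac13\big(\varphi_0(x)+\beta\varphi_j(x)\big),\qquad f^\dagger(y):=\frac{\gamma}{1+\vartheta\theta_j},\qquad y\in D_j,\ j\ge1,
\end{equation}
and let both vanish for $y\in D_0$. Since $\int_{D_j}f^\dagger=\gamma p/N$, the right-hand side $g^\dagger$ depends neither on $\theta$ nor on the sets.

We check that $(\kappa,f^\dagger)\in\mathcal P_{q,s,\rho}$. The normalized indicators of $D_1,\dots,D_N$ form an orthonormal basis of $\mathcal N(K)^\perp$. In this basis,
\[
 9K^*K=\zeta\zeta^\top+\alpha\operatorname{diag}(1+\vartheta\theta_j),\qquad\zeta:=(\sqrt{\mu_j})_{j=1}^N,\qquad\tfrac34p\le\|\zeta\|^2\le\tfrac54p .
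\]
The largest eigenvalue of this matrix lies in $[\frac34p,1]$, and all others lie in $[\frac34\alpha,\frac54\alpha]$. Thus $\sigma_j\le j^{-q}$. Let $\Pi$ be the spectral projection for these other eigenvalues. Their distance from $\|\zeta\|^2+\alpha$ is at least $\alpha$, while
\[
 \big\|(9K^*K-\|\zeta\|^2-\alpha)\zeta\big\|=\alpha\vartheta\|\zeta\| .
\]
Hence $\|\Pi\zeta\|\le\vartheta\|\zeta\|$. Together with $\|f^\dagger-\gamma\zeta\|\le\frac43\gamma\vartheta\|\zeta\|$, this gives $\|\Pi f^\dagger\|\le3\gamma\vartheta\sqrt p$ and $\|f^\dagger\|\le2\gamma\sqrt p$. It follows that
\[
 \|(K^*K)^{-s/2}f^\dagger\|^2\le12^s\gamma^2p\,\big(4p^{-s}+9\vartheta^2\alpha^{-s}\big)\le\rho^2 .
\]

Now draw $\theta$ uniformly. Split $[0,1]$ into $L$ equal intervals, where $L$ is a large multiple of the denominators of $p(1\pm\vartheta)/N$. Assign the intervals to $D_0,\dots,D_N$ uniformly at random, subject to the prescribed measures. We call $j$ the label of a point of $D_j$. A column reveals only the label of its interval, so we may assume that the method inspects exactly $n$ different intervals.

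Let $y$ be an independent uniform point. Whatever strategy the method follows, the labels it sees are drawn without replacement. So is the label of $y$, unless $y$ falls into an inspected interval. Given $\theta$, and up to an error $O(n^2/L)$ in total variation, these $n+1$ labels are therefore i.i.d.\ with law $(\mu_0,\dots,\mu_N)$. Up to the same error, they are independent of $y$, of the data and of the internal randomness of the method.

Changing the sign of $\theta_j$ moves the mass $2p\vartheta/N$ between $\mu_j\ge3p/(4N)$ and $\mu_0\ge3/8$. The $\chi^2$-divergence for one label is then at most $8p\vartheta^2/N$. By \eqref{eq:info}, the Kullback--Leibler divergence for $n$ labels is at most $\frac14$. The two possible values of $f^\dagger$ on $D_j$ differ by at least $2\gamma\vartheta$. An error below $\gamma\vartheta$ at a point with label $j$ would thus identify $\theta_j$.

Let $\Lambda$ be the measure of the set $\{y\notin D_0:|\check f(y)-f^\dagger(y)|\ge\gamma\vartheta\}$. By the testing bound,
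\[
 \E\Lambda\ge\sum_{j=1}^N\frac{3p}{4N}\cdot\frac14-O(n^2/L)=\frac{3p}{16}-O(n^2/L).
\]
Since $\Lambda\le\frac54p$, we obtain $\PP(\Lambda\ge p/16)\ge\frac1{12}$ for large $L$. On this event,
\[
 \|\check f-f^\dagger\|^2\ge\gamma^2\vartheta^2p/16\ge c\rho^2\alpha^s\ge c'\rho^2r_n .
\]
The probability is an average over members of $\mathcal P_{q,s,\rho}$, so the bound holds for at least one member.

\medskip\noindent\emph{The term $r_\delta$.} This part is standard. Let $\delta>0$ and $N:=\lceil(m\rho^2/\delta^2)^{1/(2qs+2q+1)}\rceil$. Split $[0,1]$ into $N$ equal intervals $D_j$. For $y\in D_j$ put
\[
 \kappa(x,y):=\tfrac12N^{\frac12-q}\varphi_j(x),\qquad f^\dagger(y):=\gamma\theta_j,\qquad\gamma:=\rho\,(N^{-q}/2)^s .
\]
The $N$ nonzero singular values equal $N^{-q}/2$, so the pair belongs to $\mathcal P_{q,s,\rho}$. Changing one sign gives a divergence of $m\gamma^2N^{-2q-1}/(2\delta^2)\le\frac12$ between the laws of the data. For uniform $\theta$, the set $\{|\check f-f^\dagger|\ge\gamma\}$ thus has expected measure at least $\frac14$. With probability at least $\frac18$ its measure is at least $\frac18$, and then $\|\check f-f^\dagger\|^2\ge\gamma^2/8\ge c\rho^2r_\delta$.\qed

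\subsection{Proof of Theorem \ref{t:det}}

Let $I_j:=(\frac1{j+1},\frac1j)$ and $\tau_j:=1/(8j^2)$. Let $\mathcal C_j$ be the set of nonzero continuous functions with values in $[0,\frac1{2j}]$ and compact support in $I_j$. Call a sequence $\psi_j\in\mathcal C_j$ \emph{regular} if $\|\psi_j\|=\tau_j$ for all but finitely many $j$. For such a sequence put
\[
 \kappa(x,y):=\sum_{j\ge1}\varphi_j(x)\psi_j(y),\qquad f^\dagger:=\sum_{j\ge1}2^{-j}\tau_j\frac{\psi_j}{\|\psi_j\|^2}.
\]
The kernel is continuous, and the singular values are the numbers $\|\psi_j\|$. The solution satisfies source conditions of all orders. The right-hand side $g^\dagger=\sum_j2^{-j}\tau_j\varphi_j$ is the same for all regular sequences.

Suppose that the methods converge for every regular sequence. Start with a sequence that has $\|\psi_j\|=\tau_j$ for all $j$, and set $Z_0:=\emptyset$ and $m_0:=0$. In step $k=1,2,\dots$ we change only $\psi_k$, in two stages.

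First we multiply $\psi_k$ by a continuous cut-off function which equals one on the finite set $Z_{k-1}$. We choose it so that the product $\psi$ lies in $\mathcal C_k$, has norm at most $2^{-k}\tau_k$, and has a support $E_k$ of measure at most $|I_k|/2$. This auxiliary sequence is regular, and its solution has norm at least one on $E_k$. Hence there is $m_k>m_{k-1}$ such that, for the auxiliary kernel,
\begin{equation}\label{eq:large}
 \PP\big(\|\check f_{m_k}\|_{L^2(E_k)}\ge\tfrac34\big)\ge\tfrac12 .
\end{equation}
Let $Z_k$ consist of $Z_{k-1}$ and the nodes used in this run.

Second, we add to $\psi$ an element of $\mathcal C_k$ supported in $I_k\setminus(E_k\cup Z_k)$, so that the sum has norm $\tau_k$. This is possible because $|I_k|/(8k^2)>\tau_k^2$. The sum is the final $\psi_k$.

The final sequence is regular. Its columns at the points of $Z_k\cup E_k$ agree with those of the $k$-th auxiliary kernel, because no later change affects these points. The method with index $m_k$ therefore selects the same nodes, and its output on $E_k$ has the same law. So \eqref{eq:large} holds for the final kernel and every $k$. But the final solution has norm $2^{-k}\le\frac12$ on $I_k$. Hence $\PP(\|\check f_{m_k}-f^\dagger\|\ge\frac14)\ge\frac12$ for all $k$, which is a contradiction.\qed

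\section{Concluding remarks}

We have extended the analysis of cross-validated spectral cut-off to arbitrary bounded kernels with a design matrix obtained by quadrature. In this generality the nodes must be random, and GCV does not control the quadrature error. Validation on a second set of nodes controls it in the reconstruction norm. The resulting rule converges without knowledge of the noise level or the quadrature error. For Gaussian noise and $n\le m$, it is minimax optimal on all classes $\mathcal P_{q,s,\rho}$ simultaneously.

\paragraph{Future work.} Theorem \ref{t:lower} concerns kernels without prescribed smoothness. We have not shown that the improvement for stratified nodes in Theorem \ref{t:upper} is optimal, nor that the collocation term is sharp. The constants in \eqref{eq:rule} and in the definition of $J$ are conservative, and the rule has not been tested numerically. It would also be of interest to treat weakly singular kernels, and to replace spectral cut-off by an iterative method that avoids the decomposition of $\tT$.

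\appendix

\section{Proof of Proposition \ref{p:conc}}\label{a:conc}

We use the intrinsic Bernstein inequality \cite[Theorem 7.7.1]{tropp}. Let $X_l$ be independent centred symmetric matrices with $\|X_l\|\le H$ and $\sum_l\E X_l^2\le U$. Then, for $u\ge\|U\|^{1/2}+H/3$,
\[
 \PP\Big(\lambda_{\max}\Big(\sum_lX_l\Big)\ge u\Big)\le\frac{4\tr U}{\|U\|}\exp\Big(-\frac{u^2/2}{\|U\|+Hu/3}\Big).
\]
Assume first that the dimension is finite. Put $\hat x_l:=(B+\ell_n)^{-1/2}x_l$ and $X_l:=(\hat x_l\otimes\hat x_l-\E\,\hat x_l\otimes\hat x_l)/n$. With $H:=1/(n\ell_n)\le1/20$ we have $\|X_l\|\le H$ and $\sum_l\E X_l^2\le HB(B+\ell_n)^{-1}$. Let $U$ be the last matrix with its largest eigenvalue raised to $H$. Then $\|U\|=H$ and $\tr U/\|U\|\le2/\ell_n$. Applying the inequality to $\pm X_l$ with $u=\frac12$ gives
\[
 \PP\Big(\Big\|\sum_lX_l\Big\|>\frac12\Big)\le\frac{16}{\ell_n}\,n^{-15/7}\le\frac1n .
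\]
This is \eqref{eq:rel} for $\beta=\ell_n$, which implies it for larger $\beta$. In infinite dimensions we compress to the span of the first $k$ eigenvectors of $B$ and let $k\to\infty$. The exceptional events increase with $k$, so the bound persists.\qed

\section{Proof of Proposition \ref{p:gcv}}

Let $N:=\lfloor n/(3\log n)\rfloor$. We use \eqref{eq:ex} with $N$ intervals $D_j$ of length $1/N$ and with $\beta^2:=N^{1-2q}$, $\vartheta:=0$ and $\gamma:=3^{-s}\rho$. The constant function $f^\dagger$ is an eigenfunction of $K^*K$ with eigenvalue $(1+N^{-2q})/9$. The other nonzero eigenvalues equal $N^{-2q}/9$. So the pair belongs to $\mathcal P_{q,s,\rho}$.

Let $a_j$ be the value of $a$ on $D_j$. The vectors $a_1,\dots,a_N$ are almost surely linearly independent, since a nonzero cosine polynomial of degree at most $N$ has at most $N<m$ zeros in $[0,1]$. Let $n_j$ be the number of nodes $Y_l$ in $D_j$, and put $\bar n:=n/N\ge3\log n$. With probability at least $1-n^{-2}$, all $n_j$ are positive. In that case $\tT$ has rank $N\le m/2$, and its range contains $g=\frac\gamma N\sum_ja_j$.

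For $\delta=0$ we then have $\Psi(N)=0$. Every minimizer of $\Psi$ thus yields coefficients $c$ with $\tT c=g$. Comparing the coefficients of $a_j$ shows that $f_{\rm gcv}=\gamma\bar n/n_j$ on $D_j$. Hence
\[
 \|f_{\rm gcv}-f^\dagger\|^2=\frac{\gamma^2}N\sum_{j=1}^N\Big(\frac{\bar n}{n_j}-1\Big)^2\ge\frac{\gamma^2}{4\bar n}\,\Lambda,\qquad\Lambda:=\frac1N\#\big\{j:|n_j-\bar n|\ge\sqrt{\bar n}\big\}.
\]
By the central limit theorem, $\E\Lambda\ge\frac3{10}$ for large $n$. Since $\Lambda\le1$, this gives $\PP(\Lambda\ge\frac1{10})\ge\frac29$, which proves the claim for $\delta=0$.

Finally, fix the nodes, the collocation points and $\varepsilon$, with all $n_j$ positive, and let $\delta\to0$. Every minimizer $k$ of $\Psi$ eventually satisfies $P_kg=g$, so $f_{\rm gcv}$ converges to the function above. Fatou's lemma gives the claim, with a smaller $c$, for all sufficiently small $\delta$.\qed

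\end{document}
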